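# Proportional Division with One Shared Object: A Short Proof for Three Agents with Equal-Sum Generalized Binary Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three agents with additive utilities divide $m$ goods. Each good has a price, each agent values it at that price or at zero, and all agents have the same total value. Bismuth, Bliznets and Segal-Halevi proved that one can decide in polynomial time whether such an instance has a proportional allocation with at most one shared object. Their proof combines a long case analysis with a partitioning algorithm that is built on an approximation scheme.

We give a short, self-contained proof that uses neither. It shows that the only obstruction is a pigeonhole inequality on the sorted prices. Existence can therefore be decided with $O(m\log m)$ arithmetic operations, and an allocation, when one exists, can be found with $O(m^2)$.

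## 1. Introduction

Suppose three partners close a business that owns several identical trucks. Each insists on a third of the value, and they are willing to own at most one truck jointly. With seven trucks this is easy. With five it is impossible: four trucks must have a single owner, so some partner gets two, and too little is left for the others.

This is an instance of the following problem, studied by Bismuth, Bliznets and Segal-Halevi [1].

> (∗) *Given the valuations of three agents for $m$ objects, decide whether every agent can receive at least a third of her total value while at most one object is shared.*

With no sharing the problem is NP-hard, and with two shared objects the answer is always yes. The main result of [1] is that (∗) is solvable in polynomial time for *equal-sum generalized binary valuations*. In this class every agent values every object at either its price or zero, and the agents' totals are equal.

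We reprove this result by showing that, in this class, every negative instance fails for the same reason as the five trucks. The key step is an observation about packing the objects, other than the most expensive one, into three bins that together have room for all of them. If objects are inserted by decreasing price and the next one fits nowhere, then *any* two packed objects can be exchanged without overfilling a bin. So we can rearrange the bins until it fits.

**Section 4** states the criterion and proves the theorem, using no outside result.

**Section 5** applies the same observation to any number $n\ge3$ of agents with *identical* valuations and $n-2$ shared objects. It is not needed for the main theorem.

Table 1 compares the results with earlier ones.

| Valuations | Agents | Shared objects | Earlier run-time | Operations in this paper |
|---|---|---|---|---|
| Equal-sum generalized binary | $3$ | $1$ | $\mathrm{poly}(m,\log V)$ [1] | $O(m\log m)$ to decide, $O(m^2)$ to construct |
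| Identical | $n\ge 3$ | $n-2$ | $\mathrm{poly}(m,\log V)$ for fixed $n$ [2] | $O(m\log m)$ to decide, for every $n$ |

*Table 1. Proportional allocation with few shared objects. Here $V$ is an agent's total value, for integer input.*

## 2. Related work

### 2.1 Exact fairness with shared objects

The closest work is [1]. Its proof sorts the objects into seven classes and branches into seven cases. It also calls an algorithm of Bismuth, Makarov, Segal-Halevi and Shapira [2] for identical valuations, together with two structural lemmas from that paper. That algorithm runs a fully polynomial-time approximation scheme and analyzes the instances that the scheme fails to settle. Our proof replaces both the case analysis and the call to [2].

We keep two ideas from these papers. The threshold $K$ below is the one used in the last case of [1], written differently, and the accounting that shows it to be necessary is essentially theirs. Reserving the most expensive object for sharing comes from [2].

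An earlier polynomial-time algorithm for three agents with identical valuations is credited to Rudoy [7] in the first arXiv version of [1]. We know it only through that attribution.

### 2.2 Scheduling and line cutting

Inserting items in decreasing order and examining a critical item is familiar from Graham's analysis of the longest-processing-time rule [5]. Pairwise exchanges and pigeonhole lower bounds are also standard in makespan minimization; see [4] for lower bounds on that problem. What we add is that, in our setting, the pigeonhole bound is exact.

Our two-agent lemma is the usual line-cutting argument (McNaughton [6]), with the objects ordered as in the Adjusted Winner procedure of Brams and Taylor [3].

## 3. Preliminaries

### 3.1 Agents, objects, and allocations

The objects are $[m]=\{1,\dots,m\}$. Agent $i$ has a rational value $v_{i,o}\ge0$ for object $o$. An *allocation* gives her a fraction $z_{i,o}\ge 0$ of each object, where $\sum_i z_{i,o}=1$, and her utility is $\sum_o v_{i,o}z_{i,o}$. For a set $X$ of whole objects we write $u_i(X)=\sum_{o\in X}v_{i,o}$.

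### 3.2 Fairness and sharing

An allocation among $n$ agents is *proportional* (PROP) if each agent $i$ has utility at least $u_i([m])/n$. An object is *shared* if two or more agents receive a positive fraction of it.

### 3.3 Types of utilities

Valuations are *generalized binary* if there are prices $p_o>0$ such that $v_{i,o}\in\{0,p_o\}$ for all $i$ and $o$. Agent $i$ *wants* $o$ if $v_{i,o}=p_o$. We write $p(X)=\sum_{o\in X}p_o$.

The valuations are *equal-sum* if $u_i([m])$ is the same for all agents. We then denote the proportional share by $T=u_i([m])/n$. They are *identical* if every agent wants every object.

An object that nobody wants can be given whole to anyone, so we assume that there are no such objects.

### 3.4 Computational problem

Following [1], we call problem (∗) Prop-SharedObj$(3,1)$. We count arithmetic operations and comparisons. Every number we compute is a sum or difference of $O(m)$ prices and copies of $T$, or a ratio of two such numbers. Hence our bounds also give polynomial time in the binary input length.

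## 4. Equal-Sum Generalized Binary Valuations

Throughout this section there are three agents, each with total value $3T$. Let $W=p([m])$ be the total price.

Call an object *common* if all three agents want it. Number the objects so that the common ones are $1,\dots,r$, with $p_1\ge\dots\ge p_r$.

Let $P_i$ be the set of objects wanted by agent $i$ alone. Number the agents so that $p(P_3)$ is the smallest of the three prices $p(P_i)$, and put
$$K=W-2T-p(P_3).$$
Intuitively, an agent who takes more than $K$ in common objects leaves less than $2T$ for the other two.

**Theorem 1.** *Three agents with equal-sum generalized binary valuations have a PROP allocation with at most one shared object if and only if*
$$p_{2k+2}+\dots+p_{3k+2}\le K\qquad\text{for every integer }k\ge0\text{ with }3k+2\le r. \tag{1}$$
*Consequently, for these valuations Prop-SharedObj$(3,1)$ is solvable in polynomial time. The decision takes $O(m\log m)$ operations, and an allocation, if one exists, can be found with $O(m^2)$ operations.*

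The sum in (1) is the price of the $k+1$ cheapest among the $3k+2$ most expensive common objects. For five trucks of price $1$ we have $K=5/3$, and (1) fails at $k=1$.

### 4.1 Two lemmas

**Lemma 1 (packing).** *Suppose that numbers $p_1\ge\dots\ge p_r>0$ and $K$ satisfy (1) and $p_1+\dots+p_r\le 3K$. Then objects $2,\dots,r$ can be partitioned into three bins, each of total price at most $K$, with $O(r^2)$ operations.*

*Proof.* We insert the objects in order. Suppose that $2,\dots,j-1$ are packed, and consider object $j$.

First we claim that *if $j$ fits in no bin, then exchanging any two packed objects keeps every bin within its capacity $K$.* The total free space is
$$3K-(p_2+\dots+p_{j-1})\ \ge\ p_1+p_j .$$
Any two bins together have free space less than $2p_j$. So every bin has free space more than $p_1-p_j$. All packed objects have prices between $p_j$ and $p_1$, so an exchange raises the load of a bin by at most $p_1-p_j$. This proves the claim.

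Now fix a bin $A$ with the fewest objects, say $k$. Since $j-2$ objects are packed, $j\ge 3k+2$. Let $L=\{j-k,\dots,j-1\}$ be the last $k$ packed objects. By monotonicity of the prices and by (1),
$$p(L)+p_j=p_{j-k}+\dots+p_j\ \le\ p_{2k+2}+\dots+p_{3k+2}\ \le\ K .$$
Thus $j$ fits in $A$ if $A=L$.

As long as $j$ fits in no bin, we therefore have $A\ne L$, and we exchange an object of $A\setminus L$ with an object of $L\setminus A$. By the claim, the packing stays feasible. Each exchange preserves $|A|=k$ and increases $|A\cap L|$, so after at most $k$ exchanges $j$ fits in some bin.

Listing $A\setminus L$ and $L\setminus A$ and making the exchanges takes $O(r)$ operations for each $j$. ∎

**Lemma 2 (two agents).** *Suppose that agents $a$ and $b$ each value a set $X$ at least $T$, that every object of $X$ is wanted by at least one of them, and that $p(X)\ge 2T$. Then $X$ can be divided between them, with at most one shared object, so that each has utility at least $T$.*

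*Proof.* Lay the objects of $X$ on a line, with lengths equal to their prices. Put first those wanted by $a$ but not $b$, then those wanted by both, and then those wanted by $b$ but not $a$.

Since $u_a(X)\ge T$, agent $a$ wants everything in the initial segment of length $T$. Likewise, $b$ wants everything in the final segment of length $T$. These segments do not overlap, because $p(X)\ge 2T$. Cut at distance $T$ from the start, and give the left part to $a$ and the right part to $b$. ∎

### 4.2 Proof of Theorem 1

**Necessity.** Take a PROP allocation with at most one shared object, and let $3k+2\le r$. At least $3k+1$ of the objects $1,\dots,3k+2$ are not shared, so some agent $i$ fully owns a set $H$ of $k+1$ of them.

The other two agents have total utility at least $2T$, and none of it comes from the disjoint sets $H$ and $P_i$. Hence $2T\le W-p(H)-p(P_i)$, and so
$$p_{2k+2}+\dots+p_{3k+2}\ \le\ p(H)\ \le\ W-2T-p(P_i)\ \le\ K .$$

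**Sufficiency.** Assume (1). The objects that a given agent does not want have total price $W-3T$. Therefore
$$p(P_3)\le W-3T,\qquad\text{and}\qquad p_o\le W-3T\ \text{ for every non-common object }o. \tag{2}$$
The first inequality gives $K\ge T$, so $p_1+\dots+p_r\le 3T\le 3K$. By Lemma 1, objects $2,\dots,r$ can be partitioned into sets $S_1,S_2,S_3$, possibly empty, with
$$p(S_1)\le p(S_2)\le p(S_3)\le K .$$
Let $N$ be the set of non-common objects that agent 3 wants. Then $P_3\subseteq N$ and
$$p_1+\dots+p_r+p(N)=3T. \tag{3}$$

**Case 1: $p(S_3\cup N)<T$.** Here all three agents share object 1. Note that $r\ge1$ by (3).

Give $S_1$, $S_2$ and $S_3\cup N$ to agents 1, 2 and 3 respectively. Each now has utility below $T$, and by (3) the three utilities sum to $3T-p_1$. So the three shortfalls are positive and sum to $p_1$. Dividing object 1 in proportion to them brings every agent to $T$. Give any remaining objects whole to agent 1.

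**Case 2: $p(S_3\cup N)\ge T$.** Here one agent takes only whole objects, and the other two divide the rest.

Start with $B=S_3\cup P_3$, and while $p(B)<T$, add to $B$ an object of $N\setminus B$. By the case assumption, this ends with $u_3(B)=p(B)\ge T$.

We also have $p(B)\le W-2T$. If nothing was added, then $p(B)\le K+p(P_3)=W-2T$. Otherwise, let $o$ be the last object added; then $p(B)<T+p_o\le W-2T$ by (2).

So the remainder $R=[m]\setminus B$ has price at least $2T$. Since $P_3\subseteq B$, every object of $R$ is wanted by agent 1 or agent 2. Hence $u_1(R)+u_2(R)\ge 2T$, and by symmetry we may assume that $u_2(R)\ge T$.

- If $u_1(R)\ge T$, give $B$ to agent 3, and divide $R$ between agents 1 and 2 by Lemma 2.
- If $u_1(R)<T$, then $p(B)\ge u_1(B)>2T$, and agent 3 wants all of $B$. Give $R$ to agent 2, and divide $B$ between agents 1 and 3 by Lemma 2.

In each case the allocation is PROP and has at most one shared object.

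**Run-time.** After sorting the common objects, all inequalities in (1) can be checked with $O(m)$ operations using prefix sums. The construction uses Lemma 1 once, followed by $O(m)$ further operations. ∎

## 5. Identical Valuations

For identical valuations and each fixed $n\ge 3$, the existence of a PROP allocation with at most $n-2$ shared objects can be decided in polynomial time [2]. The argument of Lemma 1 gives an explicit criterion for this problem, which does not require $n$ to be fixed. We do not treat the unequal entitlements that are also covered in [2].

**Theorem 2.** *Let $n\ge3$ agents have identical valuations, with prices $p_1\ge\dots\ge p_m>0$ summing to $nT$. A PROP allocation with at most $n-2$ shared objects exists if and only if*
$$p_{(n-1)(k+1)}+\dots+p_{nk+n-1}\le T\qquad\text{for every integer }k\ge 0\text{ with }nk+n-1\le m. \tag{4}$$
*This can be checked with $O(m\log m)$ operations.*

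*Proof.* In a PROP allocation every agent has utility exactly $T$. If at most $n-2$ objects are shared, then at least $nk+1$ of the first $nk+n-1$ objects are not shared. Some agent owns $k+1$ of them, which gives (4).

Conversely, assume (4), and insert objects $n-1,\dots,m$ in order into $n$ bins of capacity $T$. When object $j$ is next, the total free space is at least
$$p_1+\dots+p_{n-2}+p_j\ \ge\ p_1+(n-2)p_j .$$
If $j$ fits nowhere, then any $n-1$ bins together have free space less than $(n-1)p_j$. So every bin has free space more than $p_1-p_j$, and every exchange is feasible.

Let $k$ be the smallest number of objects in a bin. Since $j-n+1$ objects are packed, $j\ge nk+n-1$, and (4) gives $p_{j-k}+\dots+p_j\le T$. As in Lemma 1, at most $k$ exchanges make room for $j$.

Finally, fill every bin to exactly $T$ with fractions of the at most $n-2$ unpacked objects, and give one bin to each agent. Condition (4) is checked by sorting and prefix sums. ∎

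## 6. Conclusion

For three agents with equal-sum generalized binary valuations, one shared object suffices for proportionality unless the pigeonhole principle forces some agent to take too much. The proof needs only an exchange argument and a single cut of a line.

The argument relies on having three agents and on the equal totals, which give (2) and (3). It does not settle the following question from [1].

**Open problem.** For fixed $n\ge3$ and arbitrary generalized binary valuations, can the existence of a PROP allocation with at most $n-2$ shared objects be decided in polynomial time?

## References

[1] S. Bismuth, I. Bliznets, E. Segal-Halevi. Fair division with bounded sharing: binary and non-degenerate valuations. *SAGT 2024*. Full version: arXiv:1912.00459 (first version by E. Segal-Halevi, 2019).

[2] S. Bismuth, V. Makarov, E. Segal-Halevi, D. Shapira. Partitioning problems with splittings and interval targets. *ISAAC 2024*, LIPIcs 322, article 12. See arXiv:2204.11753 for the version with unequal entitlements.

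[3] S. J. Brams, A. D. Taylor. *Fair Division: From Cake-Cutting to Dispute Resolution*. Cambridge University Press, 1996.

[4] M. Dell'Amico, S. Martello. Optimal scheduling of tasks on identical parallel processors. *ORSA Journal on Computing* 7 (1995), 191–200.

[5] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM Journal on Applied Mathematics* 17 (1969), 416–429.

[6] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6 (1959), 1–12.

[7] M. Rudoy. Answer on Theoretical Computer Science Stack Exchange. https://cstheory.stackexchange.com/a/42316.
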